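# A short correctness proof for contract negotiation in interconnected systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main result of Tan, Papachristodoulou and Dimarogonas on negotiating assume-guarantee contracts. We work in their setting: polynomial closed-loop subsystems, one-parameter families of level sets, sum-of-squares (SOS) certificates of bounded degree, and local optima that are attained. Completeness, relative to these certificates, follows from one invariant: the negotiation never overtakes a solution. This covers acyclic and homogeneous networks at once, as well as general networks, for which completeness was left open. The negotiation stops on acyclic graphs, and every infinite run converges to contracts that prove safety. An example with quadratic certificates shows that infinite runs can occur in the homogeneous case.

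## I. Introduction

Barrier certificates [2] prove that a system stays in a safe region, but they are expensive to compute in high dimension. Assume-guarantee contracts divide the task. Each subsystem promises to stay in a set as long as its inputs stay in another, and the promises are combined by a compositional theorem [3]. It remains to find contracts that agree with one another. Parametric contracts are studied in [4], and value iterations on contracts in [5], [6]. The iteration in [5] refines contracts that are already known to agree.

Tan, Papachristodoulou and Dimarogonas [1] start from contracts that may disagree, and let neighbors tighten them through SOS programs. Their main result [1, Props. 5 and 6] concerns acyclic and homogeneous networks. It states that the negotiation reaches a verdict, that `True` yields compatible contracts and hence safety, and that `False` excludes all compatible contracts of the permitted form. The proof uses a five-part monotonicity proposition, a separate argument by contradiction for each class of networks, and the compositional theorem [3, Thm. 3]. We know of no simpler proof in the literature.

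In this work, we prove that result in the same setting (Assumption 1), using no lemma from [1] or [3]. We compare the negotiation with a fixed solution and observe that the solution is a candidate in every minimization. The graph plays no part in this argument, so it also gives completeness of the general algorithm of [1]. The compositional step takes one paragraph: delay the interconnection, use induction on time, and let the delay vanish.

One statement of [1] needs care. For homogeneous networks, the proof of [1, Prop. 6(1)] counts a convergent infinite run as the verdict `True`, whereas the introduction of [1] announces termination in finitely many steps. We prove the limiting statement, including the fact that the limit contracts are valid and compatible. Finite termination can fail (Section IV). It does hold when the parameters are restricted to a grid (Corollary 2).

The underlying ideas are classical. Our invariant is the usual reason why a monotone iteration from the bottom stays below every fixed point; see [7], and see [8] for its use in interconnected design problems. Induction on time is the standard way to break circular reasoning [9], and appears for control systems in [3], [5], [10]. Approximating a differential equation by delayed ones is Tonelli's device (see [11, Ch. 2]). A recent compositional result for products of invariant sets, based on tangent cones, is given in [12].

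## II. Notation and Preliminaries

*Notation:* $\Sigma$ is the cone of SOS polynomials and $|\cdot|$ is the Euclidean norm. Inequalities between vectors are componentwise. The network is a finite directed graph on the nodes $1,\dots,N$, with loops and parallel edges allowed. If $e:j\to i$ is an edge, then $i$ is a *child* of $j$.

### A. Systems and interconnections

Node $i$ carries a subsystem $G_i$ with its feedback law already applied:
$$\dot x_i=F_i(x_i,w_i),\qquad y_i=o_i(x_i),\qquad x_i(0)\in X_i^0 .$$
The maps $F_i$ and $o_i$ are locally Lipschitz. The input $w_i$ has one block $w_e$ for each edge $e:j\to i$, and the interconnection sets $w_e=y_j$. Given safe regions $\mathcal Q_i$, the interconnected system is *safe* if every trajectory starting in $\prod_iX_i^0$ stays in $\prod_i\mathcal Q_i$ throughout its interval of existence.

### B. Assume-guarantee contracts for invariance

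**Definition 1.** A *contract* for $G_i$ is a pair $(\underline W_i,\underline X_i)$, where $\underline W_i=\prod_{e:j\to i}\underline W_e$ and $\underline X_i$ is closed. It is *valid* if $X_i^0\subseteq\underline X_i\subseteq\mathcal Q_i$ and, for every $t$, each trajectory from $X_i^0$ with a continuous input in $\underline W_i$ on $[0,t]$ stays in $\underline X_i$ on $[0,t]$. A family of contracts is *compatible* if $o_j(\underline X_j)\subseteq\underline W_e$ for every edge $e:j\to i$.

The contracts of [1] also list an output guarantee, which here is always $o_i(\underline X_i)$. Validity and compatibility are the conditions of [1, Prop. 4].

**Lemma 1 (Compositional reasoning).** *If the subsystems have valid and compatible contracts, then the interconnected system is safe.*

*Proof.* Let $K=\prod_i\underline X_i$. Write the interconnected system as $\dot x=\Phi(x,x)$, where the second argument supplies the outputs that are used as inputs. Let $x$ be a trajectory on $[0,T]$ from $\prod_iX_i^0$. Choose a closed ball $B$ containing $x([0,T])$ in its interior, and let $\pi$ be the nearest-point projection onto $B$. The map $\Psi(u,v)=\Phi(\pi u,\pi v)$ is bounded by some $M$ and is $L$-Lipschitz in each argument, for some $L$. For $s>0$, solve
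$$\dot z(t)=\Psi\big(z(t),z(t-s)\big),\qquad z=x(0)\ \text{ on }[-s,0],$$
on successive intervals of length $s$. Since $|z(t-s)-z(t)|\le Ms$, we have $|\dot z-\dot x|\le 2L|z-x|+LMs$. Gronwall's inequality gives $|z-x|\le Mse^{2LT}$ on $[0,T]$. For small $s$, therefore, $z$ stays in $B$, and each $z_i$ is a trajectory of $G_i$ driven by delayed outputs.

Suppose that $z$ lies in $K$ up to time $t$, as it does for $t=0$. By compatibility, the delayed inputs lie in the sets $\underline W_i$ up to time $\min(t+s,T)$. By validity, $z$ lies in $K$ up to that time. By induction, $z([0,T])\subseteq K$. Letting $s\to0$ gives $x([0,T])\subseteq K$, because $K$ is closed. ∎

### C. Problem formulation

We seek valid and compatible contracts under the restrictions of [1].

**Assumption 1.**

1. Each $F_i$ is polynomial. The initial set $X_i^0=\{b_i\ge0\}$ is nonempty, and $\mathcal Q_i=\{q_i\ge0\}$, where $b_i$ and $q_i$ are polynomials.
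2. Each edge $e$ carries a polynomial $d_e$. Safe regions and assumptions are parameterized by *levels* $\zeta,\delta\ge0$:
$$\mathcal Q_i(\zeta)=\{q_i\ge\zeta\},\qquad W_e(\delta)=\{d_e\ge\delta\},\qquad W_i(\delta)=\prod_{e:j\to i}W_e(\delta).$$
3. The constants $a,\epsilon>0$ and the degree bounds in (1) below are fixed.
4. The minimizations (S) and (A) below attain their optima whenever they are feasible.

Item 4 is implicit in [1], whose algorithms and proofs use the optimizers.

## III. Proposed Solutions

### A. Local barrier functions and contract construction

We drop the index $i$ in this subsection.

**Definition 2.** A pair of levels $(\delta,\zeta)$ is *certified* if $W(\delta)\ne\emptyset$ and there are a polynomial $h(x)$ and SOS multipliers $\sigma_{\rm init}(x)$, $\sigma_{\rm safe}(x)$, $\sigma_e(x,w_e)$, within the degree bounds, such that
$$h-\sigma_{\rm init}\,b\in\Sigma,\tag{1a}$$
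$$-h+\sigma_{\rm safe}\,(q-\zeta)\in\Sigma,\tag{1b}$$
$$\nabla h\cdot F+ah-\sum_e\sigma_e\,\big(d_e(w_e)-\delta\big)-\epsilon\in\Sigma.\tag{1c}$$

These are the constraints of [1, Prop. 2], and contract sets are nonempty in [1] as well. For vector-valued data, use one multiplier per component and impose (1b) on each component of $q$. Nothing in this section changes in that case, or if $\sigma_e$ may depend only on $w_e$.

**Proposition 1.** *Let $(\delta,\zeta)$ be certified. Then*

1. *$(\delta,\zeta')$ is certified for all $0\le\zeta'\le\zeta$;*
2. *the contract $(W(\delta),\mathcal Q(\zeta))$ is valid.*

*Proof.* Lowering $\zeta$ adds the SOS polynomial $(\zeta-\zeta')\sigma_{\rm safe}$ to (1b), which gives Claim 1).

Consider a trajectory from $X^0$ with input in $W(\delta)$. By (1a), $h(x(0))\ge0$, and by (1c), $e^{at}h(x(t))$ is strictly increasing. Hence $h(x(t))>0$ for $t>0$, and (1b) forces $q(x(t))>\zeta$. By continuity, $q(x(0))\ge\zeta$. Every point of $X^0$ starts such a trajectory, with a constant input, so $X^0\subseteq\mathcal Q(\zeta)$. This gives Claim 2). ∎

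### B. Contract composition and negotiation

**Definition 3.** A *solution* is a family of certified pairs $(\delta_i,\zeta_i)$, one for each node, such that
$$o_j\big(\mathcal Q_j(\zeta_j)\big)\subseteq W_e(\delta_i)\quad\text{for every edge }e:j\to i.\tag{2}$$

These are the compatible contracts "under Assumption 1" that the completeness proofs of [1] consider.

The negotiation keeps a pair of levels at each node and uses two updates. The first shrinks a safe region until it meets the assumptions of the children. The second finds the weakest assumption under which that region can be certified:
$$\zeta_j\leftarrow\min\{\zeta\ge\zeta_j:\ o_j(\mathcal Q_j(\zeta))\subseteq W_e(\delta_i)\ \text{ for all } e:j\to i\},\tag{S}$$
$$\delta_j\leftarrow\min\{\delta\ge0:\ (\delta,\zeta_j)\text{ is certified for }G_j\}.\tag{A}$$
An infeasible update ends the run with `False`.

After (A), node $j$ issues a valid contract $(W_j(\delta_j),\underline X_j)$ with $\underline X_j\subseteq\mathcal Q_j(\zeta_j)$. Proposition 1 permits the choice $\underline X_j=\mathcal Q_j(\zeta_j)$. In [1], this set may be shrunk by a second SOS program. Our proof applies to any such choice.

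> **Algorithm 1 (Negotiation).**
> 1. Set all levels to $0$ and leave all nodes unmarked.
> 2. While some unmarked node has no unmarked child, apply (S) and then (A) to it, and mark it.
> 3. Apply (A) to every unmarked node.
> 4. If the current contracts are compatible, return `True`.
> 5. Apply (S) to every unmarked node and go to Step 3.

This is the general algorithm [1, Alg. 5]. On an acyclic graph it is [1, Alg. 1].

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties.*

1. *On an acyclic graph, it returns `True` or `False` after at most $2N$ updates.*
2. *If it returns `True`, then its contracts are valid and compatible, and the system is safe.*
3. *If it returns `False`, then there is no solution.*
4. *If it runs forever, then the levels converge to finite limits $\delta_i^\infty,\zeta_i^\infty$. The contracts $(W_i(\delta_i^\infty),\mathcal Q_i(\zeta_i^\infty))$ are valid and compatible, and the system is safe.*

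*Proof.* When a node is marked, (S) has established (2) on its outgoing edges, and neither its levels nor those of its children change again. In an acyclic graph, Step 2 either returns `False` or marks every node. In the latter case the test in Step 4 succeeds. This proves Claim 1).

Every issued contract is valid and Step 4 tests compatibility, so Claim 2) follows from Lemma 1.

For Claim 3), let $(\bar\delta,\bar\zeta)$ be a solution. We show that every update is feasible and preserves the inequalities
$$\delta\le\bar\delta,\qquad\zeta\le\bar\zeta,$$
which hold at the start. In (S), the level $\bar\zeta_j$ is a candidate, because $\bar\zeta_j\ge\zeta_j$ and
$$o_j(\mathcal Q_j(\bar\zeta_j))\subseteq W_e(\bar\delta_i)\subseteq W_e(\delta_i).$$
In (A), the level $\bar\delta_j$ is a candidate, because $(\bar\delta_j,\zeta_j)$ is certified by Proposition 1. A minimum is at most any candidate, so the inequalities persist and `False` is never returned.

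For Claim 4), let $\delta^n,\zeta^n$ be the levels at the $n$-th test. Every pair $(\delta_i^n,\zeta_i^n)$ is certified. By Step 5 for unmarked nodes, and by the first paragraph for marked ones,
$$o_j\big(\mathcal Q_j(\zeta_j^{n+1})\big)\subseteq W_e(\delta_i^n)\quad\text{for every edge }e:j\to i.\tag{3}$$
The sequence $\zeta^n$ is nondecreasing. So is $\delta^n$, since by Proposition 1 raising $\zeta_i$ can only remove candidates from (A). Both sequences are bounded: any $\xi\in X_j^0$ lies in every $\mathcal Q_j(\zeta_j^n)$, so $\zeta_j^n\le q_j(\xi)$ and, by (3), $\delta_i^n\le d_e(o_j(\xi))$. (At a node without incoming edges, $\delta_i^n=0$.) Thus the levels converge, and
$$W_e(\delta_i^\infty)=\bigcap_nW_e(\delta_i^n),\qquad\mathcal Q_i(\zeta_i^\infty)=\bigcap_n\mathcal Q_i(\zeta_i^n).$$
An input in $W_i(\delta_i^\infty)$ lies in every $W_i(\delta_i^n)$, so it keeps the state in every $\mathcal Q_i(\zeta_i^n)$. Each of these sets contains $X_i^0$. Hence the limit contracts are valid. Intersecting (3) over $n$ shows that they are compatible, and Lemma 1 gives safety. ∎

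*1) Acyclic connectivity graph:* Claims 1)–3) are [1, Prop. 5].

*2) Homogeneous interconnected system:* Suppose that all subsystems have the same data, including the safe region and the polynomials of their $p$ input blocks. The homogeneous algorithm [1, Alg. 4] maintains one contract for all nodes. It applies (A), tests the output guarantee against the $p$ factors of the assumption, and on failure shrinks the safe region to fit them. This is Algorithm 1 on the network consisting of one subsystem with $p$ loops.

**Corollary 1.** *Under Assumption 1, the homogeneous algorithm does one of the following:*

- *it returns `True` with, or converges to, a common contract that is valid and compatible, and the system is safe;*
- *it returns `False`, and there is no solution in which all nodes have the same levels.*

*Proof.* In the original network and in the one-node network alike, a common contract is compatible exactly when $o(\underline X)$ lies in each of the $p$ factors of $\underline W$. Apply Theorem 1 to the one-node network and Lemma 1 to the original one. ∎

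This is [1, Prop. 6], with its first item in the limiting sense used in its proof. The additional hypothesis made there, that $X_i^0$ contains some positive superlevel set of $q_i$, is not needed.

*3) General case:* Claim 2) is [1, Prop. 7]. Claims 3) and 4) supply the completeness left open there: if a solution exists, the negotiation finds valid and compatible contracts, in finitely many steps or in the limit. At finite resolution, no limit is needed.

**Corollary 2.** *Suppose that items 1–3 of Assumption 1 hold. Restrict all levels, in the updates and in Definition 3, to $\{0,\eta,2\eta,\dots\}$ for some $\eta>0$. Then Algorithm 1 stops after finitely many updates on every graph, and Claims 2) and 3) of Theorem 1 hold.*

*Proof.* Feasible minima over the grid are attained, and the proof of Theorem 1 applies unchanged. In an infinite run, the convergent sequence $\delta^n$ would satisfy $\delta^{n+1}=\delta^n$ for some $n$. By (3), test $n+1$ would then succeed, a contradiction. ∎

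**Remark 1 (Meaning of `False`).** As in [1], this verdict excludes solutions in the sense of Definition 3. The system itself may still be safe.

**Remark 2 (The safe-region update).** Update (S) is the largest inner approximation prescribed in [1, Alg. 2] and used in the proofs there. The SOS constraint printed in [1, Eq. (10)] certifies the reverse inclusion. For polynomial $o_j$, the required inclusion follows from
$$d_e\circ o_j-\delta-\sigma\,(q_j-\zeta)\in\Sigma,\qquad\sigma\in\Sigma.$$
This condition is preserved when $\delta$ is lowered. Theorem 1 therefore holds, with the same proof, if the condition replaces the inclusion in both (S) and Definition 3.

## IV. Example

We show that the limiting alternative in Corollary 1 cannot be dropped. Consider a directed ring of copies of the planar system
$$\dot x_1=-x_1,\qquad\dot x_2=-x_2+wx_1,\qquad y=|x|^2/2,$$
with $b=1-|x|^2$, $q=16-|x|^2$ and $d(y)=64-y^2$. Take $a=1$ and $0<\epsilon\le1$. Let $h$ and the multipliers have degree at most two, with $\sigma_e$ allowed to depend on the state as in [1, Prop. 2]. The additional hypothesis of [1, Prop. 6] holds, since $\{q\ge15\}=X^0$.

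Write $\zeta=16-r^2$ and $\delta=64-\omega^2$ with $r,\omega\ge0$. Then $\mathcal Q(\zeta)$ is the disc of radius $r$, and $W(\delta)=[-\omega,\omega]$. We claim that
$$(\delta,\zeta)\text{ is certified}\iff r\ge\max(1,\omega).\tag{4}$$

Suppose that $r\ge\max(1,\omega)$. Take
$$h=1-x_1^2-x_2^2/r^2,\qquad\sigma_{\rm init}=1,\qquad\sigma_{\rm safe}=r^{-2},\qquad\sigma_e=x_1^2/r^2.$$
The polynomials in (1a)–(1c) are
$$(1-r^{-2})x_2^2,\qquad(1-r^{-2})x_1^2,\qquad1-\epsilon+\frac{(x_2-wx_1)^2}{r^2}+\Big(1-\frac{\omega^2}{r^2}\Big)x_1^2,$$
and all three are SOS.

Conversely, let $h$ be a certificate. Proposition 1 gives $r\ge1$. By (1), we have $h\ge0$ on the unit disc, $h\le0$ on the circle $|x|=r$, and $\nabla h\cdot F+h\ge\epsilon$ for $|w|\le\omega$. These three properties survive changing the sign of $x_1$ or of $x_2$, together with that of $w$. Averaging over the sign changes gives a function $c-p_1x_1^2-p_2x_2^2$ with the same properties. At $w=\omega$ and $x_2=\omega x_1$, the third property reads
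$$c+(p_1-p_2\omega^2)x_1^2\ge\epsilon\quad\text{for all }x_1.$$
Hence $c>0$ and $p_2\omega^2\le p_1$. The first two properties give $p_1\le c\le p_2r^2$. Thus $p_2>0$ and $\omega\le r$, which proves (4).

The homogeneous algorithm starts at $r=4$. By (4), update (A) returns $\omega=r$. No smaller disc is certified for this $\omega$, so the second SOS program of [1] leaves the guarantee unchanged. The test $[0,r^2/2]\subseteq[-r,r]$ fails whenever $r>2$, and (S) then replaces $r$ by $\sqrt{2r}$. The radius at the $n$-th test is therefore
$$r_n=2^{\,1+2^{1-n}}>2 .$$
Every optimum is attained, yet the algorithm never stops. Its limit $r=\omega=2$ is a valid and compatible contract, as Corollary 1 asserts.

## V. Conclusions

Under Assumption 1, the negotiation scheme of [1] is complete relative to its certificates because any solution remains a candidate in every update. It is sound because valid, compatible contracts compose when the interconnection is delayed, and closed guarantees survive as the delay vanishes. Neither argument depends on the graph. The scheme stops on acyclic graphs and on a grid of levels. Otherwise it may run forever, and in that case its limit proves safety.
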